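\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathrm{F}}

\title{Completing the Square in the Denoising Posterior:\\
A Short Proof of the Low-Noise Tempering Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Raising a density to a power and then adding Gaussian noise does not give a multiple of the original noisy score. Goyal and Yadav decomposed the first-order response into a posterior-covariance term and a residual, and determined their orders at low noise. The hard part of their theorem is an expansion of the posterior negentropy that can be differentiated in space, which they obtain from a parabolic evolution equation. We prove the full result by a Taylor expansion at one fixed noise level. Negentropy is affine invariant, so completing the square removes the linear and quadratic terms of the log-density at no cost. Parity and two Gaussian moments then give the leading coefficient and the remainder. The same argument gives the two score estimates with three derivatives of the log-density instead of six.
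\end{abstract}

\section{Introduction}
\label{sec:introduction}

Temperature is specified on clean data, while a diffusion model works with noisy data. Let $p_0=e^\ell$ be a positive density on $\R^d$, and pass the tempered law $q_{\gamma,0}\propto p_0^\gamma$ through the channel
\begin{equation*}
X_t=a_tX_0+\sigma_tZ,\qquad Z\sim\N(0,I),\qquad a_t,\sigma_t>0,
\end{equation*}
with $Z$ independent of $X_0$. Call the resulting density $q_{\gamma,t}$, write $p_t=q_{1,t}$, and set
\begin{equation*}
s_t=\nabla_x\log p_t,\qquad
h_t=\left.\partial_\gamma\nabla_x\log q_{\gamma,t}\right|_{\gamma=1},\qquad
B_t=I+\sigma_t^2\nabla_xs_t.
\end{equation*}
Multiplying the noisy score by $\gamma$ amounts to assuming that $h_t=s_t$. The main result of \citet{goyal2026} measures the error in that assumption. Its exact part is the identity
\begin{equation}
h_t=B_ts_t+\nabla_x(\Phi_t+\nu_t),
\label{eq:intro_decomp}
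\end{equation}
where $\Phi_t$ is an explicit function of $B_t$ and $\nu_t$ is the negentropy of the denoising posterior. Its quantitative part says that, for $\ell$ locally $C^6$ and $\sigma_t\to0$,
\begin{equation}
h_t-s_t=O(\sigma_t^2),\qquad h_t-B_ts_t=O(\sigma_t^4),\qquad
\nu_t=\frac{\sigma_t^6}{12}\|\nabla^3\ell\|_\F^2+O_{C^1}(\sigma_t^8).
\label{eq:intro_lownoise}
\end{equation}
The notation $O_{C^1}$ bounds a function together with its gradient.

Identity~\eqref{eq:intro_decomp} takes a few lines. The work lies in the last estimate of~\eqref{eq:intro_lownoise}, which asks for a differentiated remainder of order eight from only six derivatives. The original proof bounds six derivatives of the log-density along the heat flow and derives evolution equations for the score, the Hessian and $\log\det B_t$. It combines them into an equation for $\nu_t$, solves that equation by Duhamel's formula, and expands the solution with a semigroup commutator estimate.

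We replace all of these steps by one affine change of variable. In the new variable $w$, with $\eps=\sigma_t/a_t$, the posterior is a standard Gaussian reweighted by $e^R$, where
\begin{equation*}
R=\eps^3P(w)+\eps^4Q(w)+\text{a remainder of order }\eps^5,
\qquad P\text{ odd},\quad Q\text{ even}.
\end{equation*}
Negentropy is quadratic in $R$ to leading order, so an error $\eps^5$ in $R$ costs only $\eps^3\cdot\eps^5=\eps^8$. The term of order $\eps^7$ vanishes by parity. Five derivatives of $\ell$ produce the expansion of $R$, and the sixth lets us differentiate it.

\section{Related Work}
\label{sec:related}

The results reproved here are Theorems 2, 3 and 5 of \citet{goyal2026}. Their proof of the exact identities is already short, and we include essentially the same argument for completeness. The simplification concerns the low-noise theorem. It draws on the information geometry of negentropy \citep{comon1994,cardoso2003} and on error analysis for the Laplace approximation \citep{dehaene2019,katsevich2023}, but assumes no result from these papers. Appendix~\ref{app:related} attributes each ingredient.

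\section{The Tempering Response Through a Gaussian Reference}
\label{sec:exact}

For a law $\mu$ on $\R^d$ with a density, mean $m$ and finite covariance $C$ (necessarily positive definite), define
\begin{equation*}
J(\mu)=\KL\bigl(\mu\,\|\,\N(m,C)\bigr),\qquad
\varphi(C)=\tfrac12(\tr C-d-\log\det C).
\end{equation*}
The quantity $J$ is the negentropy. Throughout, $\E$ denotes integration against $\N(0,I)$, in a variable called $z$ or $w$.

\subsection{Splitting a divergence}

Both parts of the main result rest on the following classical identity.

\begin{proposition}[Mean, covariance and shape]
\label{prop:split}
Suppose that $\mu$ has density $e^f/\E e^f$ with respect to $\N(0,I)$, with $f\in L^1(\mu)$. Then
\begin{equation}
\KL\bigl(\mu\,\|\,\N(0,I)\bigr)
=\frac{\E[fe^f]}{\E e^f}-\log\E e^f
=\tfrac12\|m\|^2+\varphi(C)+J(\mu).
\label{eq:split}
\end{equation}
Moreover, invertible affine maps preserve $J$.
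\end{proposition}

\begin{proof}
The first equality is the definition. Subtracting $J(\mu)$ from the left side leaves the $\mu$-average of
\begin{equation*}
\log\frac{\dd\N(m,C)}{\dd\N(0,I)}(z)
=\tfrac12\bigl(\|z\|^2-(z-m)^\top C^{-1}(z-m)-\log\det C\bigr),
\end{equation*}
which is $\frac12\|m\|^2+\varphi(C)$. An invertible affine map preserves $\KL$ and sends the moment-matched Gaussian of $\mu$ to that of its image.
\end{proof}

\subsection{The exact response}

Let $\pi_{t,x}$ be the law of $X_0\sim p_0$ given $X_t=x$, and put
\begin{equation*}
G_t(x)=\KL\Bigl(\pi_{t,x}\,\Big\|\,\N\Bigl(\frac{x}{a_t},\frac{\sigma_t^2}{a_t^2}I\Bigr)\Bigr),\qquad
\Phi_t=\varphi(B_t),\qquad
\nu_t(x)=J(\pi_{t,x}).
\end{equation*}
The global hypothesis is that
\begin{equation}
\int_{\R^d}\bigl(p_0^{1-\eta}+p_0^{1+\eta}\bigr)<\infty\quad\text{for some }\eta\in(0,1).
\label{eq:integrability}
\end{equation}

\begin{theorem}[Exact decomposition; Goyal and Yadav]
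\label{thm:exact}
Assume~\eqref{eq:integrability}, or any other condition that permits differentiating $q_{\gamma,t}(x)$ under the integral in $x$ and in $\gamma$ at $\gamma=1$. Then $B_t\succ0$, and
\begin{equation}
h_t-s_t=\nabla_xG_t,\qquad
G_t=\frac{\sigma_t^2}{2}\|s_t\|^2+\Phi_t+\nu_t,\qquad
h_t=B_ts_t+\nabla_x(\Phi_t+\nu_t).
\label{eq:exact}
\end{equation}
\end{theorem}

The three terms of $G_t$ are the three terms of~\eqref{eq:split}, for the posterior measured in units of the noise. Appendix~\ref{app:exact} contains the proof.

\section{The Residual at Low Noise}
\label{sec:lownoise}

A second use of Proposition~\ref{prop:split}, after completing the square, gives the size of each term. We write $\|\cdot\|_\F^2$ for the sum of the squares of all entries of a tensor.

\begin{theorem}[Low-noise expansion; Goyal and Yadav]
\label{thm:lownoise}
Assume~\eqref{eq:integrability} and $a_t=1+O(\sigma_t^2)$, and suppose that $\ell$ is $C^6$ on an open set $U$. On each compact $K\subset U$, the following hold uniformly as $\sigma_t\to0$:
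\begin{align}
h_t-s_t&=\sigma_t^2\,\nabla^2\ell\,\nabla\ell+O(\sigma_t^4),\label{eq:naive}\\
h_t-B_ts_t&=\frac{\sigma_t^4}{4}\nabla\|\nabla^2\ell\|_\F^2+O(\sigma_t^6),\label{eq:cov}\\
\nu_t&=\frac{\sigma_t^6}{12}\|\nabla^3\ell\|_\F^2+O_{C^1}(\sigma_t^8).\label{eq:nu}
\end{align}
In particular,~\eqref{eq:intro_lownoise} holds and $\nabla_x\nu_t=O(\sigma_t^6)$.
\end{theorem}

This is Theorem 5 of \citet{goyal2026}, together with the two leading score coefficients found in their Appendix D. Their local bounds on $\ell$ and its derivatives hold automatically after shrinking $U$. The proof is in Appendix~\ref{app:lownoise}. Stopping its Taylor expansion earlier gives the orders under weaker hypotheses.

\begin{corollary}[Fewer derivatives]
\label{cor:fewer}
If $C^6$ is replaced by $C^3$ in the hypotheses of Theorem~\ref{thm:lownoise}, then $h_t-s_t=O(\sigma_t^2)$ and $h_t-B_ts_t=O(\sigma_t^4)$ uniformly on $K$. With $C^4$, also $\nabla_x\nu_t=O(\sigma_t^6)$.
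\end{corollary}

\section{Conclusion}

The tempering decomposition and its low-noise accuracy both follow from the identity~\eqref{eq:split}. Applied in units of the noise, it gives the exact response. Applied after completing the square, it reduces the negentropy expansion to two Gaussian moments of a cubic form. The evolution equation of \citet{goyal2026} is of independent interest and is not recovered here, but their theorem does not require it.

\appendix

\section{Differentiability and Remainder Notation}
\label{app:notation}

For $|\gamma-1|\le\eta/2$ and each $k\ge0$, the function $p_0^\gamma|\ell|^k$ is at most a constant times $p_0^{1-\eta}+p_0^{1+\eta}$. At fixed noise, all derivatives of the Gaussian kernel are bounded. So~\eqref{eq:integrability} permits differentiating $q_{\gamma,t}(x)$ under the integral in $\gamma$ and $x$, and it gives $\ell e^\ell\in L^1$.

For a function $F$ of $(\eps,y,w)$ that is $C^1$ in $y$, write $F=\cO(\eps^k)$ if there is a constant $c$ with
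\begin{equation*}
\|F\|+\|\nabla_yF\|\le c\,\eps^k(1+\|w\|)^c\,e^{c\eps^2\|w\|^2}
\end{equation*}
for all small $\eps>0$, all $w\in\R^d$ and all $y$ under consideration. When $F$ does not depend on $w$, this is the same as $O_{C^1}(\eps^k)$. The usual rules apply. Orders add under multiplication, by the product rule. The expectation $\E$ preserves orders, by dominated convergence once $c\eps^2\le1/4$. Finally, let $A=\cO(\eps^k)$ be independent of $w$, with $k\ge1$, and let $\psi$ be smooth near $0$ and vanish to order $j$ there. Then $\psi(A)=\cO(\eps^{jk})$, by the chain rule. In particular, for a symmetric matrix $A$, the logarithmic series gives
\begin{equation}
\varphi(I+A)=\tfrac14\|A\|_\F^2+\cO(\eps^{3k}).
\label{eq:phi}
\end{equation}

\section{Proof of the Exact Decomposition}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $y=x/a_t$, $\eps=\sigma_t/a_t$ and $f(z)=\ell(y+\eps z)$. By Bayes' rule, the posterior law of $z=(X_0-y)/\eps$ is
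\begin{equation}
\mu_y=\frac{e^{f}}{\E e^{f}}\,\N(0,I).
\label{eq:mu}
\end{equation}
Let $m$ and $C$ be its mean and covariance. Differentiating the Gaussian kernel gives $\sigma_t\nabla p_t/p_t=m$ and $\sigma_t^2\nabla^2p_t/p_t=C+mm^\top-I$. Together with affine invariance, this yields
\begin{equation}
\sigma_ts_t=m,\qquad B_t=C,\qquad \nu_t=J(\mu_y),\qquad G_t=\KL\bigl(\mu_y\,\|\,\N(0,I)\bigr).
\label{eq:dictionary}
\end{equation}
Up to a factor independent of $x$, the density $q_{\gamma,t}(x)$ equals $\E e^{\gamma f}$. Hence
\begin{equation*}
s_t=\nabla_x\log\E e^f,\qquad h_t=\nabla_x\frac{\E[fe^f]}{\E e^f}.
\end{equation*}
The two equalities in~\eqref{eq:split} now give the first two identities in~\eqref{eq:exact}. The third follows because $\nabla_xs_t$ is symmetric, so that $\nabla_x\bigl(\frac12\sigma_t^2\|s_t\|^2\bigr)=(B_t-I)s_t$.
\end{proof}

\section{Why the Negentropy Starts at Sixth Order}
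\label{app:lownoise}

\begin{proof}[Proof of Theorem~\ref{thm:lownoise}]
Keep the notation of Appendix~\ref{app:exact}, and write $g=\nabla\ell(y)$, $H=\nabla^2\ell(y)$ and $T=\nabla^3\ell(y)$. We will show that, for $y$ in a compact neighbourhood $K'\subset U$ of $K$,
\begin{equation}
m=\eps g+\cO(\eps^3),\qquad
C=I+\eps^2H+\cO(\eps^4),\qquad
J(\mu_y)=\frac{\eps^6}{12}\|T\|_\F^2+\cO(\eps^8).
\label{eq:goal}
\end{equation}
Formula~\eqref{eq:mu} also defines a probability law when $\ell$ is any compactly supported $C^6$ function. We first prove~\eqref{eq:goal} for such $\ell$.

\textbf{Completing the square.}
For small $\eps$, let $S=(I-\eps^2H)^{-1/2}=I+\cO(\eps^2)$, and substitute $z=Sw+\eps S^2g$. Set
\begin{equation*}
v=\eps z=\eps w+\eps^2g+\cO(\eps^3),\qquad
R=\ell(y+v)-\ell(y)-g^\top v-\tfrac12v^\top Hv.
\end{equation*}
Up to additive terms independent of $w$,
\begin{equation*}
\ell(y+\eps z)-\tfrac12\|z\|^2
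=R+\eps g^\top z-\tfrac12z^\top S^{-2}z
=R-\tfrac12\|w\|^2.
\end{equation*}
The law of $w$ under $\mu_y$ is therefore $\hat\mu=(e^R/\E e^R)\,\N(0,I)$, and $J(\mu_y)=J(\hat\mu)$.

\textbf{The Taylor expansion.}
Writing $[v^k]$ for $k$ arguments equal to $v$, we have
\begin{equation*}
R=\frac16T[v^3]+\frac1{24}\nabla^4\ell(y)[v^4]
+\frac1{24}\int_0^1(1-\theta)^4\,\nabla^5\ell(y+\theta v)[v^5]\,\dd\theta.
\end{equation*}
The integral is $\cO(\eps^5)$, because $v=\cO(\eps)$ and both $\nabla^5\ell$ and $\nabla^6\ell$ are bounded. Thus
\begin{equation}
R=\eps^3P+\eps^4Q+\cO(\eps^5),\qquad
P=\tfrac16T[w^3],\quad
Q=\tfrac12T[w,w,g]+\tfrac1{24}\nabla^4\ell(y)[w^4].
\label{eq:R}
\end{equation}
Since $\nabla^2\ell$ is bounded, we also have $|R|\le c\eps^2(1+\|w\|^2)$. Consequently
\begin{equation}
e^R=1+R+\tfrac12R^2+\cO(\eps^9),
\label{eq:exp}
\end{equation}
as the error is at most $|R|^3e^{|R|}$ and its $y$-gradient has norm at most $R^2e^{|R|}\|\nabla_yR\|$.

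\textbf{Parity and the coefficient.}
The polynomial $P$ is odd in $w$ and $Q$ is even, so~\eqref{eq:R} gives
\begin{align*}
\E R&=\cO(\eps^4),&\E R^2&=\eps^6\,\E P^2+\cO(\eps^8),\\
\E[ww^\top R]&=\cO(\eps^4),&\E[wR]&=\eps^3\,\E[wP]+\cO(\eps^5).
\end{align*}
By~\eqref{eq:exp}, both $\E e^R-1$ and $\E[Re^R]$ are $\cO(\eps^4)$, and hence
\begin{equation*}
\frac{\E[Re^R]}{\E e^R}-\log\E e^R
=\E[Re^R]-(\E e^R-1)+\cO(\eps^8)
=\tfrac12\E R^2+\cO(\eps^8).
\end{equation*}
Likewise, the mean and covariance of $\hat\mu$ are
\begin{equation*}
\hat m=\frac{\E[we^R]}{\E e^R}=\eps^3\,\E[wP]+\cO(\eps^5),\qquad
\hat C=\frac{\E[ww^\top e^R]}{\E e^R}-\hat m\hat m^\top=I+\cO(\eps^4).
\end{equation*}
The first two claims of~\eqref{eq:goal} follow from $m=S\hat m+\eps S^2g$ and $C=S\hat CS$. For the third, $\varphi(\hat C)=\cO(\eps^8)$ by~\eqref{eq:phi}, so Proposition~\ref{prop:split} gives
\begin{equation}
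J(\hat\mu)=\frac{\eps^6}{2}\bigl(\E P^2-\|\E[wP]\|^2\bigr)+\cO(\eps^8).
\label{eq:J}
\end{equation}
A Gaussian moment $\E[w_{i_1}\cdots w_{i_{2n}}]$ is the sum, over all pairings of the factors, of the products of the corresponding Kronecker deltas \citep{isserlis1918}. Put $b_i=\sum_jT_{ijj}$. Of the fifteen pairings in $\E\bigl(T[w^3]\bigr)^2$, six pair all indices across the two copies of $T$, and each contributes $\|T\|_\F^2$. The other nine each contribute $\|b\|^2$. The three pairings in $\E\bigl[w\,T[w^3]\bigr]$ each contribute $b$. Therefore
\begin{equation}
\E P^2=\tfrac16\|T\|_\F^2+\tfrac14\|b\|^2,\qquad \E[wP]=\tfrac12b.
\label{eq:moments}
\end{equation}
The terms in $b$ cancel in~\eqref{eq:J}, which proves~\eqref{eq:goal} for compactly supported $\ell$.

\textbf{General densities.}
Choose $\delta>0$ and $\chi\in C_c^\infty(U)$ with $\chi=1$ within distance $\delta$ of $K'$. Then~\eqref{eq:goal} holds for $\chi\ell$, with the same $g$, $H$ and $T$. By~\eqref{eq:split}, the triple $(m,C,J(\mu_y))$ is a fixed function of
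\begin{equation*}
M(y)=\bigl(\E e^f,\ \E[ze^f],\ \E[zz^\top e^f],\ \E[fe^f]\bigr),
\end{equation*}
and this function is smooth on the open set where $\E e^f>0$ and $C\succ0$. For $\chi\ell$ we have $M=e^{\ell(y)}(1,0,I,\ell(y))+\cO(\eps)$ on $K'$. So $M$ stays in a compact part of that open set and has bounded gradient.

In the variable $u=y+\eps z$, each entry of $M$ is the integral of $e^{\ell(u)}$ or $\ell(u)e^{\ell(u)}$ against a kernel
\begin{equation*}
\eps^{-d}\,\rho\Bigl(\frac{u-y}{\eps}\Bigr)e^{-\|u-y\|^2/(2\eps^2)},\qquad \rho\text{ a polynomial}.
\end{equation*}
These two weights are integrable for $\ell$ and bounded for $\chi\ell$, and the two versions agree for $\|u-y\|<\delta$. On $\|u-y\|\ge\delta$, the kernel and its $y$-gradient are $O(\eps^n)$ for every $n$, in both $L^\infty(\dd u)$ and $L^1(\dd u)$. Passing from $\chi\ell$ to $\ell$ thus changes $M$ by $\cO(\eps^8)$. By the chain rule it changes $(m,C,J(\mu_y))$ by $\cO(\eps^8)$, so~\eqref{eq:goal} holds for $\ell$.

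\textbf{Returning to the score.}
For $x\in K$ and small noise, $y=x/a_t$ lies in $K'$. Also $\eps=\sigma_t(1+O(\sigma_t^2))$ and $y=x+O_{C^1}(\sigma_t^2)$. The fields $g,H,T$ are $C^2$, so evaluating them at $x$ instead of $y$ changes them by $O_{C^1}(\sigma_t^2)$. Now~\eqref{eq:dictionary}, \eqref{eq:goal} and~\eqref{eq:phi} give~\eqref{eq:nu}, together with
\begin{equation*}
s_t=\nabla\ell+O(\sigma_t^2),\qquad
B_t-I=\sigma_t^2\nabla^2\ell+O(\sigma_t^4),\qquad
\Phi_t=\frac{\sigma_t^4}{4}\|\nabla^2\ell\|_\F^2+O_{C^1}(\sigma_t^6).
\end{equation*}
Inserting these in $h_t=B_ts_t+\nabla_x(\Phi_t+\nu_t)$ proves~\eqref{eq:naive} and~\eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fewer}]
Let $\ell$ be compactly supported and $C^{j+1}$, with $j=2$ or $3$, and make the same substitution. Taylor's formula with integral remainder in $\nabla^j\ell$ gives $R=\cO(\eps^j)$. As in~\eqref{eq:exp}, $e^R=1+R+\cO(\eps^{2j})$. Both $\E[Re^R]/\E e^R$ and $\log\E e^R$ are then $\E R+\cO(\eps^{2j})$, while $\hat m$ and $\hat C-I$ are $\cO(\eps^j)$. Proposition~\ref{prop:split} gives $J(\mu_y)=\cO(\eps^{2j})$. Moreover $m=\cO(\eps)$ and $C-I=\cO(\eps^2)$, so $\varphi(C)=\cO(\eps^4)$. The passage to general densities is unchanged, and~\eqref{eq:exact} with~\eqref{eq:dictionary} gives the claims.
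\end{proof}

\section{Further Related Work}
\label{app:related}

\paragraph{Tempering and denoising.}
The decomposition, the low-noise rates and their coefficients are due to \citet{goyal2026}. They also localize the log-density with a smooth cutoff. Our version of that step extends it by zero, since the argument does not need the extended weight to be integrable. The first two identities in~\eqref{eq:dictionary} are Tweedie's formulas \citep{efron2011}.

\paragraph{Negentropy.}
The identity and the affine invariance in Proposition~\ref{prop:split} are standard in independent component analysis \citep{comon1994,cardoso2003}. Expanding entropy to second order about a Gaussian is also classical, as is the coefficient $1/12$ of the squared skewness \citep{jones1987,comon1994,hyvarinen1997}. Goyal and Yadav note that this cumulant formula agrees with their leading coefficient, and they use the heat flow to prove the $C^1$ remainder. Appendix~\ref{app:lownoise} shows that a direct expansion supplies that remainder as well.

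\paragraph{Laplace approximation.}
Absorbing a quadratic Taylor polynomial into a Gaussian is Laplace's method. We expand at the rescaled observation $y$, so no posterior mode has to be located or differentiated. \citet{dehaene2019} approximates the divergence between a posterior and its Laplace approximation by half the variance of their log-ratio, which corresponds to our term $\frac12\E R^2$. \citet{katsevich2023} isolates the cubic correction and uses parity to sharpen estimates of the mean and covariance. The moments~\eqref{eq:moments} appear in that paper too. The proof above applies these ideas to the divergence from the moment-matched Gaussian, and carries one derivative in the observation through the calculation.

\end{document}
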